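# A Sharp Memorization Threshold for $\ell_2$ Regularized Network Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network embeddings trained by negative sampling are known to learn a kernel of the latent vertex features when the embedding dimension $d$ is much smaller than the average degree $\Delta$. In applications $d$ is often much larger than $\Delta$. We study unconstrained embeddings of arbitrary dimension, with an $\ell_2$ penalty of weight $\xi_n$, on sparse graphon models where $\Delta\to\infty$ arbitrarily slowly. Suppose that $\xi_n\sqrt\Delta\to c>0$. We prove that the embeddings are consistent if and only if $d=o(\Delta)$ or $c\ge c_*$, for an explicit constant $c_*$. Otherwise they memorize the observed edges. For $d\gg\Delta$ we find their exact limit, which solves a new convex problem involving two kernels: one for generic vertex pairs and one for the training edges. The effective dimension jumps from order $1$ to order $\Delta$ at $c_*$. For block models with equal degrees, the learned kernel vanishes as $c\downarrow0$, and after rescaling it converges to a spectral embedding. Finally, without a penalty, consistency can fail as soon as $d\gg\Delta/\log\Delta$.

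## 1 Introduction

Methods such as DeepWalk [20], LINE [25] and node2vec [11] assign a vector $\omega_i\in\mathbb R^d$ to each vertex of a graph. They repeatedly sample pairs of vertices, raising the inner product on edges and lowering it on negative samples. With weight decay, and after averaging over the sampling, the objective is

$$
\mathcal R_n(\omega)=\sum_{i\ne j}\big\{P_{ij}\,\ell(\langle\omega_i,\omega_j\rangle)+N_{ij}\,\ell(-\langle\omega_i,\omega_j\rangle)\big\}+\xi_n\sum_iQ_i\|\omega_i\|^2. \tag{1}
$$

Here $\ell(y)=-\log\sigma(y)$ and $\sigma(y)=(1+e^{-y})^{-1}$. The nonnegative weights $P_{ij}$, $N_{ij}$ and $Q_i$ are the rates at which edges, non-edges and vertices are sampled.

Davison [7] proved that on a sparsified graphon, the learned inner products converge to $K^*(\lambda_i,\lambda_j)$. The $\lambda_i$ are the latent vertex features, and $K^*$ minimizes a population risk with a weighted nuclear norm penalty. That result needs $d^3\ll\Delta$ and $\Delta\gg\log n$, and it assumes that the learned Gram matrix stays bounded. In that regime the embeddings converge with or without a penalty. The experiments in [7], where the penalty clearly helps, instead use $d=128$ on graphs of average degree below $5$. This leaves open how much regularization a high-dimensional embedding needs, and what it learns when it has too little.

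We answer both questions for graphs of growing degree. The relevant parameters are

$$
\gamma=\lim d/\Delta,\qquad c=\lim\xi_n\sqrt\Delta .
$$

There is a constant $c_*\in(0,\infty)$, given by (5) below, for which the behavior is as follows.

| | $0<c<c_*$ | $c\ge c_*$ |
|---|---|---|
| $\gamma=0$ | converges to $K^*$ | converges to $K^*$ |
| $0<\gamma<\infty$ | does not converge to $K^*$ | converges to $K^*$ |
| $\gamma=\infty$ | converges to $K_c$ on generic pairs and to $K_c+B_c$ on edges, with $B_c\neq0$ | converges to $K^*$ |

The mechanism is that a vertex can add to its embedding a component of squared norm about $\sqrt\Delta$. Such components can have inner products of order one across edges while remaining nearly orthogonal on other pairs, so negative sampling does not detect them. We determine exactly which edge inner products can be obtained for a given profile of norms. This gives both the constant $c_*$ and the convex problem defining $(K_c,B_c)$.

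### 1.1 Related works

**Limits of learned embeddings:** Davison and Austern [8] introduced the unpenalized population risk, and [7] added the penalty. For block models, Davison, Morgan and Ward [9] obtain a mean squared error of order $(\max\{d,\log n\}/\Delta)^{1/2}$, with the embedding norms constrained to be bounded. Such a constraint excludes the phenomenon studied here. Other works analyze matrix factorization surrogates [16, 21, 27], gradient descent in low dimension [13], and spectral embeddings of misspecified dimension [24]. Chanpuriya et al. [4] show that an asymmetric logistic factorization, of rank proportional to the maximum degree, can represent a graph exactly. That result concerns expressiveness and does not describe the minimizers of (1).

**Matrix completion:** Generalization bounds in terms of rank, trace norm and max norm appear in [6, 22, 23]. It is standard to choose a nuclear norm penalty that dominates the operator norm of the noise [14], which suggests that a sufficiently large $c$ is enough. Our contributions are the exact constant, its necessity whenever $d$ is at least proportional to $\Delta$, and the limit below the threshold.

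**Random matrices and semidefinite programs:** Our lower bound uses Lehner's formula [15] and the concentration theorem of [3]. We pass to sparse graphs by Grothendieck's inequality and the Lindeberg method, following [5, 12, 19]. Our construction is a centered, weighted version of the sums over neighborhoods used by Fan and Montanari [10]. We also use sign pattern counting [22, 26], random projections [2] and the PAC-Bayes argument [18].

## 2 Framework and assumptions

A *step function* on $[0,1]$ is constant on the cells of a finite measurable partition. On $[0,1]^2$, it is constant on products of such cells. Fix $C_0\ge1$. Call a function *regular* if it takes values in $[C_0^{-1},C_0]$ and is a uniform limit of step functions. This includes the block and Hölder cases of [7]. We write "w.h.p." for "with probability tending to one".

**Assumption 1.** The $\lambda_i$, $i\in[n]$, are independent and uniform on $[0,1]$. Given them, the $a_{ij}=a_{ji}$, $i<j$, are independent Bernoulli variables with means $p_{ij}=\rho_nW(\lambda_i,\lambda_j)$. The function $W$ is symmetric and regular, with $\int W=1$. Moreover $\rho_n\to0$ and $\Delta:=n\rho_n\to\infty$.

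**Assumption 2.** There are regular functions $f$ (symmetric) and $g$, and a sequence $\epsilon_n\to0$, with the following property. W.h.p. there is a set $\mathcal U$ of at least $(1-\epsilon_n)n$ vertices such that, for distinct $i,j\in\mathcal U$,

$$
P_{ij}=(1\pm\epsilon_n)\frac{a_{ij}}{n\Delta},\qquad N_{ij}=(1\pm\epsilon_n)\frac{(1-a_{ij})f(\lambda_i,\lambda_j)}{n^2},\qquad Q_i=(1\pm\epsilon_n)\frac{g(\lambda_i)}{n},
$$

and $\sum_{(i,j)\notin\mathcal U^2}(P_{ij}+N_{ij})\le\epsilon_n$.

Section 3.3 gives examples. Throughout, we suppose that

$$
d\to\infty,\qquad d/\Delta\to\gamma\in[0,\infty],\qquad \xi_n\sqrt\Delta\to c\in[0,\infty],\qquad \xi_n\to\xi\in[0,\infty). \tag{2}
$$

For bounded $\xi_n$ the last three limits exist along subsequences. Note that $\xi=0$ whenever $c<\infty$.

Let $\mathcal R_n^*$ be the infimum of (1) over all of $(\mathbb R^d)^n$. A *near-minimizer* is a random $\widehat\omega$ with $\mathcal R_n(\widehat\omega)\le\mathcal R_n^*+o_p(1)$. Write $G_{ij}=\langle\omega_i,\omega_j\rangle$. We compare an embedding with a kernel $K$ on the two kinds of pairs that occur in (1):

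$$
\begin{aligned}
\mathrm d_{\rm pair}(\omega,K)&=\frac1{n^2}\sum_{i\ne j}\min\{1,|G_{ij}-K(\lambda_i,\lambda_j)|\},\\
\mathrm d_{\rm edge}(\omega,K)&=\frac1{n\Delta}\sum_{i\ne j}a_{ij}\min\{1,|G_{ij}-K(\lambda_i,\lambda_j)|\}.
\end{aligned}
$$

When $G$ and $K$ are bounded, convergence in $\mathrm d_{\rm pair}$ is equivalent to the mean square convergence studied in [7].

## 3 Theoretical results

For a positive semidefinite step kernel $K$, the population risk of [7] is

$$
\mathcal I[K]=\int W\ell(K)+\int f\ell(-K)+\xi\int g(x)K(x,x)\,dx.
$$

Let $\mathcal I^*$ be its infimum.

We now enlarge this problem. A pair of step functions $(m,B)$, with $m\ge0$ on $[0,1]$ and $B$ symmetric on $[0,1]^2$, is *feasible* if some step function $t\ge0$ satisfies

$$
B(x,y)\le\sqrt{m(x)m(y)}\,\{t(x,y)+t(y,x)\},\qquad \int W(x,y)t(x,y)^2\,dy\le1 \tag{3}
$$

almost everywhere. The function $t$ need not be symmetric. A vertex with feature $x$ spends squared norm $m(x)\sqrt\Delta$ on memorization, $t(x,\cdot)$ describes how it divides this budget among its neighbors, and $B$ is the resulting gain on edges.

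For $c<\infty$, define

$$
\mathcal J_c(K,m,B)=\int W\ell(K+B)+\int f\ell(-K)+c\int gm. \tag{4}
$$

Let $V(c)$ be the infimum over positive semidefinite step kernels $K$ and feasible $(m,B)$. This is a convex problem.

**Lemma 1.**

(i) *All minimizing sequences of $\mathcal I$ converge in measure to the same kernel $K^*$.*

(ii) *For $0<c<\infty$, along all minimizing sequences of $\mathcal J_c$, the pair $(K,B)$ converges in measure to the same pair $(K_c,B_c)$. Moreover $B_c\ge0$.*

(iii) *Take $\xi=0$ and define*

$$
c_*=\sup_{m}\ \frac{2\int\Big(m(x)\int W(x,y)\,\sigma(-K^*(x,y))^2\,m(y)\,dy\Big)^{1/2}dx}{\int g(x)m(x)\,dx}, \tag{5}
$$

*where $m$ ranges over nonzero, nonnegative step functions. Then $0<c_*<\infty$. If $c_*\le c<\infty$, then $V(c)=\mathcal I^*$ and $(K_c,B_c)=(K^*,0)$. If $0<c<c_*$, then $V(c)<\mathcal I^*$ and $B_c\ne0$.*

A minimizer of $\mathcal I$ over positive trace class kernels can be approximated by step kernels, so it equals $K^*$. Thus $K^*$ is the kernel of [7]. We call $\widehat\omega$ *consistent* if $\mathrm d_{\rm pair}(\widehat\omega,K^*)+\mathrm d_{\rm edge}(\widehat\omega,K^*)=o_p(1)$.

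The next assumption is used only to deduce inconsistency from a gap in the risk.

**Assumption 3.** For $\xi=0$, we have $\mathcal I[K^*]=\mathcal I^*$.

It holds whenever $\mathcal I$ has a minimizer in the $L^1$ closure of its domain. In particular it holds for block models, and when there is a bounded minimizer as assumed in [7].

### 3.1 The threshold and the high-dimensional limit

**Theorem 1.** *Suppose that Assumptions 1 and 2 and (2) hold, and that $(\gamma,c)\ne(0,0)$.*

(i) *If $\gamma=0$ or $c\ge c_*$, then $\mathcal R_n^*=\mathcal I^*+o_p(1)$, and every near-minimizer is consistent.*

(ii) *If $\gamma>0$ and $c<c_*$, there is $\delta>0$ such that $\mathcal R_n^*\le\mathcal I^*-\delta$ w.h.p. Under Assumption 3, we can choose $\delta$ so that every near-minimizer satisfies*

$$
\mathrm d_{\rm pair}(\widehat\omega,K^*)+\mathrm d_{\rm edge}(\widehat\omega,K^*)\ge\delta\quad\text{w.h.p.}
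$$

*If also $\gamma<\infty$ and $c>0$, this lower bound holds for $\mathrm d_{\rm pair}$ alone.*

The critical penalty $c_*/\sqrt\Delta$ is therefore the same for $d=\Delta/100$ as for $d=n$. The next theorem identifies what is learned below it.

**Theorem 2.** *Suppose that Assumptions 1 and 2 and (2) hold, with $0<c<\infty$ and $\gamma>0$. Then*

$$
V(c)-o_p(1)\le\mathcal R_n^*\le V(c)+\frac{8C_0^5}{c^2\gamma}+o_p(1).
$$

*If $\gamma=\infty$, every near-minimizer satisfies*

$$
\mathrm d_{\rm pair}(\widehat\omega,K_c)=o_p(1),\qquad \mathrm d_{\rm edge}(\widehat\omega,K_c+B_c)=o_p(1).
$$

Consider a fresh graph drawn with the same latent features. Its edges are generic pairs, so they receive the score $K_c$, while the training edges receive $K_c+B_c$. Thus $B_c$ is the gap between training and test scores in link prediction.

One motivation for the penalty in [7] is that it lowers the effective dimension. To measure this, let $d_n(\epsilon)$ be the least dimension in which the infimum of (1) is within $\epsilon$ of its infimum over all dimensions.

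**Corollary 1.** *Suppose that Assumptions 1 and 2 hold and that $\xi_n$ is as in (2). If $c\ge c_*$, then for each $\epsilon>0$, $d_n(\epsilon)$ is w.h.p. bounded by a constant. If $0<c<c_*$ and $0<\epsilon<\mathcal I^*-V(c)$, then both $d_n(\epsilon)/\Delta$ and $\Delta/d_n(\epsilon)$ are $O_p(1)$.*

### 3.2 Weak and absent penalties

Negative sampling is commonly described as factorizing a shifted pointwise mutual information matrix [16, 21]. In our notation this is $\log(W/f)$, the minimizer of the unpenalized risk without the semidefinite constraint. A weak penalty in high dimension selects a different object.

**Theorem 3.** *Let $W$ be a regular step function with $\int W(x,y)\,dy=1$ for all $x$. Let $f\equiv\beta$ and $g$ be constant. Then as $c\downarrow0$,*

$$
B_c=\log(1/c)+O(1),\qquad \frac{K_c}{c}\longrightarrow\frac{2g}{\beta}\,[W-1]_+ ,
$$

*where $[W-1]_+$ is obtained from the kernel $W-1$ by setting its negative eigenvalues to zero.*

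The scores of unseen pairs thus collapse to zero. At first order, what remains is the Gram kernel of the spectral embedding of the centered graphon.

Our last result shows that the case $(\gamma,c)=(0,0)$ has to be excluded from Theorem 1.

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold for two blocks of equal size, with $W=1-\theta$ within blocks and $W=1+\theta$ between them, where $0<\theta<1$. Let $f\equiv1$ and $\xi_n=0$. If $d\gg\Delta/\log\Delta$, then there is $\delta>0$ such that $\mathcal R_n^*\le\mathcal I^*-\delta$ w.h.p., and no near-minimizer is consistent.*

For this model and $\Delta/\log\Delta\ll d\ll\Delta$, Theorem 1 shows that any fixed $c>0$ restores consistency.

### 3.3 Sampling schemes and an example

When $\Delta\gg\log n$, Lemmas 2 and 3 of [7] verify Assumption 2 for the uniform edge and random walk samplers studied there, after dividing the risk by a constant. One can then take $\mathcal U=[n]$. The following degree-based weights need no lower bound on the growth of $\Delta$. For $\alpha\in[0,1]$, put

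$$
U_i^{\alpha}=\frac{\deg(i)^\alpha}{\sum_j\deg(j)^\alpha},\qquad U^\alpha(x)=\frac{(\int W(x,y)\,dy)^\alpha}{\int(\int W(z,y)\,dy)^\alpha\,dz}.
$$

**Lemma 2.** *Fix $l>0$, the number of negative samples per edge, and let*

$$
P_{ij}=\frac{a_{ij}}{\sum_k\deg(k)},\qquad N_{ij}=\frac l2(1-a_{ij})(U_i^1U_j^\alpha+U_i^\alpha U_j^1),\qquad Q_i=2U_i^1+lU_i^\alpha .
$$

*Under Assumption 1, and after enlarging $C_0$, Assumption 2 holds with*

$$
f(x,y)=\frac l2\{U^1(x)U^\alpha(y)+U^\alpha(x)U^1(y)\},\qquad g=2U^1+lU^\alpha.
$$

For an example, take two equal blocks with $W=1+\theta$ within blocks and $W=1-\theta$ between them. Use these weights with $l\ge1$, so that $f=l$ and $g=2+l$. Put $u=\theta/(1+l)$. For $\xi=0$,

$$
K^*=\pm\log\frac{1+u}{1-u},\qquad c_*=\frac{\sqrt{1+u^2-2\theta u}}{2+l},
$$

with the positive sign within blocks. Indeed, the gradient $f\sigma(K^*)-W\sigma(-K^*)$ is the nonnegative constant $(l-1+\theta u)/2$. It is positive semidefinite and orthogonal to $K^*$, which proves optimality. Also $\int W\sigma(-K^*)^2\,dy=(1+u^2-2\theta u)/4$ for every $x$. By Cauchy–Schwarz, a constant $m$ is then optimal in (5).

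## 4 Conclusion

Once the embedding dimension is comparable to the degree, the $\ell_2$ penalty is necessary for consistency, and the least sufficient weight is asymptotically $c_*/\sqrt\Delta$. For $d\gg\Delta$, problem (4) describes the embeddings on both sides of this threshold.

Several cases remain open. For $0<\gamma<\infty$ and $c<c_*$, we prove inconsistency but do not identify the limit. For $\gamma=c=0$, we do not know whether $\Delta/\log\Delta$ is the exact boundary. Our results concern near-global minimizers, windows of length one and growing degree. They do not cover training dynamics, longer windows or bounded degree.

## A Proof of Lemma 1

Throughout the proofs we use that $\ell$ is decreasing and $1$-Lipschitz, with $\ell'(y)=-\sigma(-y)$, $0<\ell''\le1/4$ and $\ell(y)\ge\max\{0,-y\}$. Constants $C$ do not depend on $n$ and may change between lines.

**Convexity.** Put $q(x,y)=m(x)t(x,y)^2$. Then (3) becomes

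$$
B(x,y)\le\sqrt{q(x,y)m(y)}+\sqrt{q(y,x)m(x)},\qquad \int W(x,y)q(x,y)\,dy\le m(x). \tag{6}
$$

The geometric mean is concave and homogeneous, so the feasible pairs form a convex cone.

**A priori bounds.** We have $\int K\ge0$ and $\int K_+\le C_0\int f\ell(-K)$. Hence $\|K\|_1$ is bounded on sublevel sets of $\mathcal I$ and of $\mathcal J_c$. Cauchy–Schwarz in (3) gives $\int B_+\le2\sqrt{C_0}\int m$. Also $\int(K+B)_-\le C_0\int W\ell(K+B)$. So for $c>0$, $\|K+B\|_1$ is bounded on sublevel sets of $\mathcal J_c$.

For $c>0$, the infimum $V(c)$ is unchanged by requiring

$$
m\le4C_0^2/c. \tag{7}
$$

To see this, let $S$ be the set where (7) fails. Set $m$ to zero on $S$, and set $K$ and $B$ to zero on the corresponding rows and columns. The losses increase by at most $4C_0|S|\log2$, while the penalty falls by at least $4C_0|S|$.

**Parts (i) and (ii).** Take two points whose objective values are within $\epsilon$ of the infimum, and compare them with their midpoint. Since $\ell$ is strongly convex on $[-L,L]$,

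$$
\int(K-K')^2\,\mathbf 1\{|K|,|K'|\le L\}\le C_L\epsilon .
$$

The same bound holds for $K+B$ and $K'+B'$. The omitted sets have measure $O(1/L)$ by the $L^1$ bounds. Minimizing sequences are therefore Cauchy in measure and have a common limit. Replacing $B$ by $B_+$ preserves feasibility and does not increase $\mathcal J_c$, so $B_c\ge0$.

**Part (iii).** Write $w^*=\sigma(-K^*)$. It lies in $(0,1)$ almost everywhere, so $0<c_*\le2C_0^{3/2}$. For fixed $m$, Cauchy–Schwarz in $y$ shows that the supremum of $\int Ww^*B$ under (3) is the numerator of (5).

Here the optimal $t$ need not be a step function. To approximate it, average it over increasingly fine partitions on which $W$ varies by a factor at most $1+\eta$, and divide by $\sqrt{1+\eta}$. Jensen's inequality preserves the constraint, and the approximations converge in $L^2$ as $\eta\to0$. Consequently,

$$
c\ge c_*\quad\Longleftrightarrow\quad\int Ww^*B\le c\int gm\ \text{ for all feasible }(m,B). \tag{8}
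$$

Let $(K_k)$ be a minimizing sequence for $\mathcal I$. For feasible $(m,B)$, $s>0$ and $c\ge0$, Taylor's formula gives

$$
\limsup_k\mathcal J_c(K_k,sm,sB)\le\mathcal I^*-s\Big\{\int Ww^*B-c\int gm\Big\}+\frac{s^2}8\int WB^2. \tag{9}
$$

If $0<c<c_*$, then (8) and (9) give $V(c)<\mathcal I^*$. Take a minimizing sequence of $\mathcal J_c$ satisfying (7). Along it $B_+$ is bounded in $L^2$. If $B_c=0$, then $\|B_+\|_1\to0$, which implies $V(c)\ge\mathcal I^*$. Hence $B_c\ne0$.

Now let $c\ge c_*$. Fix an admissible $(K,m,B)$ and put $K_k^s=(1-s)K_k+sK$ for $0<s<1$. Convexity of $\mathcal J_c$ and of $\ell$ gives

$$
(1-s)\mathcal I[K_k]+s\mathcal J_c(K,m,B)\ge\mathcal J_c(K_k^s,sm,sB)\ge\mathcal I^*+s\Big\{c\int gm-\int W\sigma(-K_k^s)B\Big\}.
$$

Let $k\to\infty$, subtract $(1-s)\mathcal I^*$, divide by $s$, and let $s\to0$. By (8), $\mathcal J_c(K,m,B)\ge\mathcal I^*$. Thus $(K_k,0,0)$ is a minimizing sequence of $\mathcal J_c$. ∎

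## B Replacing the sampling weights

Computing variances gives

$$
\frac1n\sum_i\Big|\frac{\deg(i)}\Delta-\int W(\lambda_i,y)\,dy\Big|=O_p(\Delta^{-1/2}). \tag{10}
$$

**Proof of Lemma 2.** For $x\ge0$ and $y\ge C_0^{-1}$, we have $|x^\alpha-y^\alpha|\le C_0|x-y|$. So (10) implies $n^{-1}\sum_i|nU_i^\alpha-U^\alpha(\lambda_i)|=o_p(1)$, and likewise with exponent $1$. Let $\mathcal U$ consist of the vertices where both errors are below a threshold that tends to zero slowly. Its complement has $o_p(n)$ vertices, and has mass $o_p(1)$ under both $(U_i^1)$ and $(U_i^\alpha)$. Finally, $\sum_k\deg(k)=(1+o_p(1))n\Delta$. These facts give Assumption 2. ∎

Let $\widehat{\mathcal R}_n$ be (1) with weights exactly equal to $a_{ij}/(n\Delta)$, $(1-a_{ij})f(\lambda_i,\lambda_j)/n^2$ and $g(\lambda_i)/n$. By (10), setting the vectors in a set $S$ to zero increases its two loss terms by at most

$$
3C_0|S|/n+o_p(1), \tag{11}
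$$

uniformly over $S$ and $\omega$.

Let $\omega'$ be $\omega$ with the vectors outside $\mathcal U$ set to zero. All terms in (1) are nonnegative, so

$$
\widehat{\mathcal R}_n(\omega')\le(1+o(1))\mathcal R_n(\omega)+o_p(1),\qquad \mathcal R_n(\omega')\le(1+o(1))\widehat{\mathcal R}_n(\omega)+o_p(1).
$$

Both infima are w.h.p. bounded, as one sees by taking $\omega=0$. They therefore differ by $o_p(1)$. A near-minimizer of $\mathcal R_n$ becomes one of $\widehat{\mathcal R}_n$ after changing $o_p(n)$ vectors. By (10), such a change alters $\mathrm d_{\rm pair}$ and $\mathrm d_{\rm edge}$ by $o_p(1)$. We work with $\widehat{\mathcal R}_n$ from now on.

If $c>0$, we may also assume that near-minimizers satisfy

$$
\max_i\|\omega_i\|^2\le T:=4C_0^2/\xi_n=O(\sqrt\Delta). \tag{12}
$$

Indeed, zeroing the set $S$ of vectors that violate (12) saves at least $4C_0|S|/n$ in penalty and costs at most (11). So $|S|=o_p(n)$, and the result is again a near-minimizer.

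## C Constructing embeddings that memorize

**Proposition 1.** *We always have $\mathcal R_n^*\le\mathcal I^*+o_p(1)$. If $c<\infty$ and $\gamma>0$, then for every positive semidefinite step kernel $K$ and feasible $(m,B)$,*

$$
\mathcal R_n^*\le\mathcal J_c(K,m,B)+\frac1{4\gamma}\iint(W+f)(x,y)\,m(x)m(y)\,dx\,dy+o_p(1).
$$

*Proof.* Write $K(x,y)=\langle\phi(x),\phi(y)\rangle$, where $\phi$ is a step function with values in $\mathbb R^\kappa$. The embedding $\omega_i=\phi(\lambda_i)$ has risk $\mathcal I[K]+o_p(1)$ by the law of large numbers. This proves the first claim.

For the second, take $t$ as in (3). Add to $t(x,y)^2$ a nonnegative function of $x$ so that $\int W(x,y)t(x,y)^2\,dy=1$. The new $t$ is bounded, and

$$
\widetilde B(x,y):=\sqrt{m(x)m(y)}\,\{t(x,y)+t(y,x)\}\ge B(x,y).
$$

Condition on the $\lambda_i$. Put $t_{ij}=t(\lambda_i,\lambda_j)$ and $Y_{ij}=(a_{ij}-p_{ij})t_{ij}/\sqrt\Delta$. By Hoeffding's inequality and a union bound, we may assume that $\sum_j\mathbb EY_{ij}^2\to1$ uniformly in $i$.

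Fix an integer $R\ge2$. A *path* is a sequence $\zeta=(i_0,\dots,i_k)$ of distinct vertices of $[n]$, with $0\le k<R$. Its weight is $Y_\zeta=\prod_{s=1}^kY_{i_{s-1}i_s}$. With $e_1,\dots,e_n$ the standard basis, define

$$
\Psi_i=R^{-1/2}\sum_{\zeta\text{ starting at }i}Y_\zeta\,e_{\mathrm{end}(\zeta)} .
$$

We claim that, conditionally on either value of $a_{ij}$ and uniformly in $i\ne j$,

$$
\|\Psi_i\|^2\to1,\qquad \sqrt\Delta\,\langle\Psi_i,\Psi_j\rangle-(1-R^{-1})a_{ij}(t_{ij}+t_{ji})\to0\qquad\text{in }L^2. \tag{13}
$$

**Step 1: Counting paths.** Consider four paths starting in $\{i,j\}$. Their union, together with the edge $ij$, is a connected graph $H$. Suppose that $H$ has $v$ vertices other than $i,j$, and $e$ edges other than $ij$. Then $e\ge v$, with equality only when $H$ is a tree.

The conditional expectation of the product of the four weights vanishes unless each of these $e$ edges is traversed at least twice. An edge traversed $r\ge2$ times contributes at most $Cn^{-1}\Delta^{1-r/2}$ in absolute value. The edge $ij$ contributes at most $C$. There are boundedly many patterns, each with at most $n^v$ labelings. Therefore:

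- quadruples for which $H$ has a cycle contribute $O(1/n)$ in total absolute value;
- quadruples that traverse some edge other than $ij$ four times contribute $O(1/\Delta)$.

**Step 2: Proof of (13).** Let $S^k_{j\setminus i}=\sum Y_\zeta^2$, where the sum is over paths of length $k$ from $j$ that avoid $i$. Its mean tends to $1$. Edge-disjoint paths have independent weights, so its variance is $O(1/\Delta)$ by Step 1.

Both $\|\Psi_i\|^2$ and $\langle\Psi_i,\Psi_j\rangle$ are sums over pairs of paths with a common endpoint. By Step 1, the pairs whose union with $ij$ has a cycle contribute $O(n^{-1/2})$ in $L^2$. For the other pairs we use uniqueness of paths in a tree. In $\|\Psi_i\|^2$, the two paths coincide, and they either avoid $j$ or begin with $ij$. In $\langle\Psi_i,\Psi_j\rangle$, one path is the edge $ij$ followed by the other. Up to these $O(n^{-1/2})$ errors,

$$
\|\Psi_i\|^2=\frac1R\sum_{k<R}S^k_{i\setminus j}+\frac{Y_{ij}^2}R\sum_{k<R-1}S^k_{j\setminus i},\qquad \langle\Psi_i,\Psi_j\rangle=\frac1R\sum_{k<R-1}\big(Y_{ij}S^k_{j\setminus i}+Y_{ji}S^k_{i\setminus j}\big).
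$$

Since $\Delta\to\infty$ and $\Delta/n\to0$, this proves (13).

**Step 3: Reducing the dimension.** Let $d'=d-\kappa$, and let $\Gamma$ be a $d'\times n$ matrix with independent $N(0,1/d')$ entries. Set

$$
\omega_i=\big(\phi(\lambda_i),\ \Delta^{1/4}m(\lambda_i)^{1/2}\,\Gamma\Psi_i\big)\in\mathbb R^d.
$$

For fixed $x,y$, the variable $\langle\Gamma x,\Gamma y\rangle$ has mean $\langle x,y\rangle$ and variance at most $2\|x\|^2\|y\|^2/d'$. As $\ell''\le1/4$, the projection increases the expected loss on a pair by at most

$$
\frac{\Delta}{4d'}\,m(\lambda_i)m(\lambda_j)\|\Psi_i\|^2\|\Psi_j\|^2 .
$$

It leaves the expected penalty unchanged. By (13), the Lipschitz property of $\ell$, Markov's inequality and the law of large numbers,

$$
\mathbb E_\Gamma\widehat{\mathcal R}_n(\omega)\le\mathcal J_c\big(K,m,(1-R^{-1})\widetilde B\big)+\frac1{4\gamma}\iint(W+f)\,m(x)m(y)+o_p(1).
$$

The infimum of the risk is at most this average. Let $R\to\infty$ and use $\widetilde B\ge B$. ∎

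## D Limits on memorization

In this appendix the $a_{ij}$, $i<j$, are independent Bernoulli variables with arbitrary deterministic means $p_{ij}\le C_0\rho_n$. We will apply the results conditionally on the $\lambda_i$.

### D.1 A bound valid in every dimension

We use the following consequence of [3, Theorem 2.10] and Lehner's bound [15]. Let $Z$ be symmetric with zero diagonal, and with independent centered Gaussian entries above the diagonal, of variances $s_{ij}\le C/n$. Then for every diagonal matrix $D$ and all $v_1,\dots,v_n>0$,

$$
\mathbb E\,\lambda_{\max}(Z-D)_+\le\max_i\Big(v_i+\sum_j\frac{s_{ij}}{v_j}-D_{ii}\Big)_++O\big(n^{-1/4}(\log n)^{3/4}\big). \tag{14}
$$

**Lemma 3.** *Let $w_{ij}=w_{ji}$ be bounded, and let $v_i$ be bounded above and away from zero. Put $X_{ij}=(a_{ij}-p_{ij})w_{ij}/\sqrt\Delta$ for $i\ne j$, and $X_{ii}=0$. Let $D$ be diagonal with $D_{ii}=v_i+\sum_{j\ne i}p_{ij}w_{ij}^2/(\Delta v_j)$.*

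(i) *W.h.p., $|\sum_{i,j}X_{ij}\langle x_i,y_j\rangle|\le Cn\max_i\|x_i\|\max_j\|y_j\|$ for all vectors $x_i,y_j$ in a Hilbert space.*

(ii) *$\sup\{\langle X-D,G\rangle:\ G\succeq0,\ G_{ii}\le1\text{ for all }i\}=o_p(n)$.*

*Proof.* Bernstein's inequality and a union bound give $\max_{x,y\in\{\pm1\}^n}x^\top Xy\le Cn$ w.h.p. Part (i) then follows from Grothendieck's inequality.

For (ii), we first show that

$$
\Phi(X):=n^{-1}\max_{x\in[-1,1]^n}x^\top(X-D)x\ge0
$$

has expectation tending to zero. Round the coordinates of $x$ independently and without bias to a grid of mesh $\delta$. Since $X$ has zero diagonal, restricting to the grid lowers $\Phi$ by at most $C\delta^2$. The maximum over the grid is within $\theta^{-1}\log(3/\delta)$ of

$$
F(X)=\frac1{\theta n}\log\sum_{x\text{ in the grid}}\exp\{\theta x^\top(X-D)x\}.
$$

The third derivative of $F$ in any one entry is at most $C\theta^2/n$ in absolute value.

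Let $Z$ be Gaussian with the same variances as $X$. Then $\sum_{i<j}\mathbb E(|X_{ij}|^3+|Z_{ij}|^3)\le Cn/\sqrt\Delta$. Replacing the entries one at a time gives $|\mathbb EF(X)-\mathbb EF(Z)|\le C\theta^2/\sqrt\Delta$. Also $\mathbb E\Phi(Z)\to0$ by (14). Letting $n\to\infty$, then $\theta\to\infty$, then $\delta\to0$ gives $\mathbb E\Phi(X)\to0$.

Now take $G$ as in (ii). Let $z\sim N(0,G)$, and let $z'$ be $z$ with its coordinates clipped to $[-L,L]$. Apply (i) in the Hilbert space of square integrable functions of $z$. Since $D\succeq0$,

$$
\langle X-D,G\rangle=\mathbb E_z\,z^\top(X-D)z\le L^2n\Phi(X)+Cn\max_i\|z_i-z_i'\|_{L^2}.
$$

The last maximum tends to zero as $L\to\infty$, uniformly in $G$. ∎

### D.2 Bounds that use the dimension

Define measures on ordered pairs of distinct vertices by

$$
\nu(\mathcal S)=\frac1{n\Delta}\sum_{(i,j)\in\mathcal S}a_{ij},\qquad \mu(\mathcal S)=\frac1{n\Delta}\sum_{(i,j)\in\mathcal S}p_{ij}.
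$$

**Lemma 4.** *Suppose $d=o(\Delta)$, and fix $M>0$ and $\epsilon\in(0,1)$. W.h.p., every embedding in $\mathbb R^d$ with $\max_i\|\omega_i\|^2\le M\sqrt\Delta$ satisfies*

$$
\int\ell(G)\,d\nu\ge(1-\epsilon)^3\int\ell(G)\,d\mu-\epsilon .
$$

The difficulty is that $\ell$ is unbounded, so a few very negative entries could avoid the edges. We handle entries of each size in a different dimension.

*Proof.* **Step 1: Level sets.** Put $\delta_k=C_\epsilon(k/\Delta)\log(e\Delta/k)$, with $C_\epsilon$ large. We claim that w.h.p., for all integers $1\le k\le\Delta$, all embeddings in $\mathbb R^k$ and all real $h$,

$$
\nu\{G\le-h\}\ge(1-\epsilon)\mu\{G\le-h\}-\delta_k. \tag{15}
$$

Let $\nu'$ be formed from an independent copy $a'$ of the graph. If a level set $\mathcal S$ violates (15), then $\mu(\mathcal S)\ge1/\Delta$. By Chebyshev's inequality, $\nu'(\mathcal S)\ge(1-\epsilon/2)\mu(\mathcal S)$ with conditional probability at least $1/2$. In that event,

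$$
(1-\epsilon/2)\nu'(\mathcal S)-\nu(\mathcal S)>\delta_k. \tag{16}
$$

Condition on the sums $a_{ij}+a'_{ij}$. Except with probability $e^{-n\Delta/C}$, at most $N=\lceil2C_0n\Delta\rceil$ unordered pairs have a nonzero sum.

Warren's bound [1, 26] states that $N\ge p$ real polynomials of degree at most $2$ in $p$ variables have at most $(16eN/p)^p$ sign patterns, zero signs included. We apply it to the polynomials $G_{ij}+h$, with $p=nk+1$. The level sets therefore have at most $(C\Delta/k)^{2nk}$ different intersections with the pairs of nonzero sum.

On a pair whose sum is $1$, the variable $(1-\epsilon/2)a'_{ij}-a_{ij}$ has mean $-\epsilon/4$ and range at most $2$. By Hoeffding's lemma, its moment generating function at $\epsilon/2$ is at most $1$. On other pairs this variable is nonpositive. So each fixed set satisfies (16) with probability at most $\exp(-\epsilon\delta_kn\Delta/4)$. A union bound over the intersections and over $k$ proves the claim.

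**Step 2: Large entries.** Let $2\le h\le M\sqrt\Delta$ and $k=\lceil\Delta h^{-3/2}\rceil$. For large $n$ we have $k\le2\Delta h^{-3/2}\le\Delta$. Project the embedding to $\mathbb R^k$ by a normalized Gaussian matrix, and call the new Gram matrix $\widetilde G$. The Johnson–Lindenstrauss estimate gives

$$
\mathbb P\big(|\widetilde G_{ij}-G_{ij}|>\epsilon h/2\big)\le4\exp\Big(-\frac{\epsilon^2\sqrt h}{32M^2}\Big).
$$

Choose a projection for which the exceptional pairs have $(\mu+\nu)$-measure at most $C$ times this bound. Outside those pairs,

$$
\{G\le-(1+\epsilon)h\}\subseteq\{\widetilde G\le-(1+\epsilon/2)h\}\subseteq\{G\le-h\}.
$$

Applying (15) to $\widetilde G$ gives

$$
\nu\{G\le-h\}\ge(1-\epsilon)\mu\{G\le-(1+\epsilon)h\}-Ch^{-5/4}.
$$

For $h>M\sqrt\Delta$ this holds trivially.

**Step 3: Integrating.** Combine Step 2 with (15) for $k=d$. For every real $h$,

$$
\nu\{G\le-h\}\ge(1-\epsilon)\mu\{G\le-h-\epsilon h_+\}-r_n(h),
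$$

where $r_n(h)=\delta_d$ for $h<2$, and $r_n(h)=\min\{\delta_d,Ch^{-5/4}\}$ for $h\ge2$. Since $\delta_d\to0$, dominated convergence gives $\int\sigma(h)r_n(h)\,dh\to0$.

Multiply by $\sigma(h)$ and integrate, using $\ell(y)=\int\sigma(h)\mathbf 1\{y\le-h\}\,dh$. For $h\ge0$, concavity gives $\sigma(h)\ge\sigma((1+\epsilon)h)/(1+\epsilon)$. The change of variables $h\mapsto h+\epsilon h_+$ therefore costs a factor of at most $(1+\epsilon)^2$, and the lemma follows. ∎

**Lemma 5.** *Suppose $d\le M\Delta$, and fix a symmetric measurable kernel $K$. For each $\epsilon\in(0,1)$ there is $\delta>0$ such that, w.h.p., every embedding with $\max_i\|\omega_i\|^2\le M\sqrt\Delta$ and $\mathrm d_{\rm pair}(\omega,K)\le\delta$ has $\mathrm d_{\rm edge}(\omega,K)\le7C_0\epsilon$.*

*Proof.* Pad the vectors with zeros so that $d=\lceil M\Delta\rceil$. For $s\in(0,1)$, let $\mathsf Q$ be the law of $\widetilde\omega_i=\omega_i+s^{1/2}\Delta^{-1/4}z_i$, where the $z_i$ are independent standard Gaussian vectors. Let $\Pi$ be the centered Gaussian law with independent coordinates of variance $s\Delta^{-1/2}+M\sqrt\Delta/d$. Then

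$$
\mathrm{KL}(\mathsf Q\,\|\,\Pi)\le\frac{nd}2\log(1+1/s).
$$

The difference $\widetilde G_{ij}-G_{ij}$ is the sum of a Gaussian variable of variance at most $2Ms$ and the term $s\Delta^{-1/2}\langle z_i,z_j\rangle$. By Bernstein's inequality it exceeds $\epsilon$ in absolute value with probability at most $4e^{-\theta}$. Here $\theta=b/s$ for some $b=b(\epsilon,M)>0$.

Let $\mathcal S(\widetilde\omega)=\{(i,j):|\widetilde G_{ij}-K(\lambda_i,\lambda_j)|>2\epsilon\}$. For fixed $\widetilde\omega$,

$$
\mathbb E\exp\Big[\frac{n\Delta}2\big\{\theta\nu(\mathcal S)-(e^\theta-1)\mu(\mathcal S)\big\}\Big]\le1.
$$

Integrate over $\Pi$, apply Markov's inequality at level $e^n$, and use the Donsker–Varadhan inequality. W.h.p., simultaneously for all $\omega$,

$$
\theta\,\mathbb E_{\mathsf Q}\nu(\mathcal S)\le e^\theta\,\mathbb E_{\mathsf Q}\mu(\mathcal S)+C\log(2/s).
$$

Take $\delta=\epsilon e^{-\theta}$. Then $\mathbb E_{\mathsf Q}\mu(\mathcal S)\le5C_0e^{-\theta}$, and so

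$$
(1-4e^{-\theta})\,\nu\{|G-K|>3\epsilon\}\le\mathbb E_{\mathsf Q}\nu(\mathcal S)\le\frac{Cs}b\log(2/s).
$$

For small $s$ this gives $\nu\{|G-K|>3\epsilon\}\le\epsilon$. The total mass of $\nu$ is w.h.p. at most $2C_0$, which finishes the proof. ∎

## E Proofs of Theorems 1 and 2 and Corollary 1

**Proposition 2.** *Let $c>0$. Choose $(V^\circ,K^\circ,B^\circ)$ in either of the following ways:*

(a) *$(V(c),K_c,B_c)$, if $c<\infty$;*

(b) *$(\mathcal I^*,K^*,0)$, if $c=\infty$ or $\gamma=0$.*

*Then $\mathcal R_n^*\ge V^\circ-o_p(1)$. If also $\mathcal R_n^*\le V^\circ+o_p(1)$, every near-minimizer satisfies*

$$
\mathrm d_{\rm pair}(\widehat\omega,K^\circ)+\mathrm d_{\rm edge}(\widehat\omega,K^\circ+B^\circ)=o_p(1).
$$

*Proof.* Take a near-minimizer satisfying (12), with Gram matrix $G$. Fix $\eta\in(0,1)$. Choose a partition, with cells of measures $\pi_r>0$, on which $W$, $f$ and $g$ vary by factors at most $1+\eta$. Let $W^-,f^-,g^-$ be their infima over the cells, and let $\mathcal V_r$ be the set of vertices whose features lie in cell $r$.

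Couple graphs $a^-\le a\le a^+$, where $a^-$ has edge probabilities $p^-_{ij}=\rho_nW^-(\lambda_i,\lambda_j)$ and $a^+$ has edge probability $C_0\rho_n$. The risk can only decrease if we keep just the positive terms with $a^-_{ij}=1$ and the negative terms with $a^+_{ij}=0$, and replace $f,g$ by $f^-,g^-$.

**Step 1: Block averages.** On $\mathcal V_r\times\mathcal V_{r'}$, define three averages of $G$:

- $K_{rr'}$, over all pairs, including diagonal ones;
- $K_{rr'}+B_{rr'}$, over the edges of $a^-$;
- $K'_{rr'}$, over the non-edges of $a^+$.

The matrix $K$ is the Gram matrix of the mean vectors of the cells, so it is positive semidefinite. Let $m_r$ be the average of $G_{ii}/\sqrt\Delta$ over $\mathcal V_r$.

With sums over distinct $i\in\mathcal V_r$ and $j\in\mathcal V_{r'}$, write

$$
\sum a^-_{ij}(G_{ij}-K_{rr'})=\sum(a^-_{ij}-p^-_{ij})G_{ij}-K_{rr'}\sum(a^-_{ij}-p^-_{ij})+\sum p^-_{ij}(G_{ij}-K_{rr'}).
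$$

The second term is $O_p(T\sqrt{n\Delta})$. The third is $O(\Delta T)$, since it comes only from the missing diagonal. Both are $o_p(n\Delta)$. By Lemma 3(i), the first is w.h.p. at most $CnT\sqrt\Delta$ in absolute value. Also $\sum a_{ij}^-=(1+o_p(1))n\Delta\,\pi_r\pi_{r'}W^-_{rr'}$. Hence

$$
\pi_r\pi_{r'}W^-_{rr'}B_{rr'}=\frac1{n\Delta}\sum(a^-_{ij}-p^-_{ij})G_{ij}+o_p(1). \tag{17}
$$

Thus $(m,B)$ w.h.p. lies in a fixed bounded set, and $B=o_p(1)$ if $c=\infty$. The same computation for $a^+$ gives $\sum a^+_{ij}(G_{ij}-K_{rr'})=O_p(n\Delta)$. Therefore $K'-K=O_p(\rho_n+T/n)=o_p(1)$.

**Step 2: Feasibility in case (a).** Fix a symmetric array $w_{rr'}\ge0$ and numbers $v_r>0$. Apply Lemma 3(ii) to $G/T$, use (17), and interchange the two indices in the term containing $w^2$. This gives

$$
\sum_{r,r'}\pi_r\pi_{r'}W^-_{rr'}w_{rr'}B_{rr'}\le\sum_r\pi_r\Big\{m_rv_r+\frac1{v_r}\sum_{r'}\pi_{r'}W^-_{rr'}w_{rr'}^2m_{r'}\Big\}+o_p(1). \tag{18}
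$$

The infimum over $v$ of the sum on the right is

$$
2\sum_r\pi_r\Big(m_r\sum_{r'}\pi_{r'}W^-_{rr'}w_{rr'}^2m_{r'}\Big)^{1/2}.
$$

By Cauchy–Schwarz, this is exactly the maximum of the left side over arrays $B$ satisfying (3) with $W^-$ in place of $W$. For fixed $m$, those arrays form a closed convex set, which is stable under decreasing entries. By separation, the inequalities (18) without their error terms, together with $m\ge0$, characterize the cone $\mathcal C$ of such pairs $(m,B)$.

On a bounded set, compactness shows that finitely many of these inequalities, each holding up to a small error, force the distance to $\mathcal C$ to be small. So the distance from $(m,B)$ to $\mathcal C$ is $o_p(1)$. The constant pair $(\eta,0)$ is interior to $\mathcal C$, so $(m+\eta,B)\in\mathcal C$ w.h.p. Since $W\le(1+\eta)W^-$, rescaling $t$ shows that $(\widetilde m,B)$ is w.h.p. feasible for $W$, where $\widetilde m=(1+\eta)(m+\eta)$.

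**Step 3: Bounding the risk.** Apply Jensen's inequality to the retained positive and negative terms in each block. Let $\mathcal E\ge0$ be the total weighted gap in these inequalities. In case (a), w.h.p.,

$$
\widehat{\mathcal R}_n(\widehat\omega)\ge(1+\eta)^{-3}\mathcal J_c(K,\widetilde m,B)+\mathcal E-C\eta, \tag{19}
$$

where $C$ does not depend on $\eta$.

In case (b), (19) holds with $\mathcal I[K]$ in place of $\mathcal J_c$. If $c=\infty$, this follows from $B=o_p(1)$ and the fact that the average of $G_{ii}$ over $\mathcal V_r$ is at least $K_{rr}$. If $c<\infty$ and $\gamma=0$, we apply Lemma 4 to $a^-$ before using Jensen's inequality on the positive terms. In this subcase we include only the gaps from the negative terms in $\mathcal E$.

Letting $\eta\to0$ proves the lower bound on $\mathcal R_n^*$.

**Step 4: Identifying the limit.** Suppose that $\mathcal R_n^*\le V^\circ+o_p(1)$. By (19), w.h.p. $\mathcal E\le C\eta$, and the block averages are within $C\eta$ of optimal for the population problem. By Lemma 1, $K$ and $K+B$ are then close in measure to $K^\circ$ and $K^\circ+B^\circ$, with an error that vanishes as $\eta\to0$. In the subcase using Lemma 4, we use this and the following estimates only for $K$.

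By the $L^1$ bounds of Appendix A, the blocks where $|K|$ or $|K+B|$ exceeds $L$ have measure at most $C/L$. For numbers $y_k$ whose mean $z$ satisfies $|z|\le L+1$, the Jensen gap for $\ell$ is at least a constant $b_L>0$ times the mean of $\min\{1,|y_k-z|\}^2$. We discarded a fraction $O(\eta)+o_p(1)$ of the edges and $o_p(1)$ of the pairs. Hence, w.h.p.,

$$
\mathrm d_{\rm pair}(\widehat\omega,K)+\mathrm d_{\rm edge}(\widehat\omega,K+B)\le C\big\{L^{-1}+(\eta/b_L)^{1/2}+\eta\big\}.
$$

On each block, the empirical law of $K^\circ(\lambda_i,\lambda_j)$ over pairs converges weakly in probability to its population counterpart. So does that of $(K^\circ+B^\circ)(\lambda_i,\lambda_j)$ over edges. The averages of the functions $\min\{1,|z-\cdot|\}$ therefore converge uniformly in $z$. This lets us apply the triangle inequality with the random block values. Let $\eta\to0$ and then $L\to\infty$.

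In the subcase using Lemma 4, this proves convergence in $\mathrm d_{\rm pair}$. Lemma 5 then gives convergence in $\mathrm d_{\rm edge}$. ∎

**Proof of Theorem 2.** The lower bound is Proposition 2(a). For the upper bound, apply Proposition 1 along a minimizing sequence that satisfies (7). When $\gamma=\infty$ the bounds agree, and Proposition 2(a) identifies the limit. ∎

**Proof of Theorem 1.** For (i), Proposition 1 gives $\mathcal R_n^*\le\mathcal I^*+o_p(1)$. If $\gamma=0$ or $c=\infty$, apply Proposition 2(b). If $c_*\le c<\infty$, apply Proposition 2(a) and Lemma 1(iii).

For (ii), (8) provides a feasible $(m,B)$ with $\delta_0:=\int Ww^*B-c\int gm>0$. By Proposition 1 and (9),

$$
\mathcal R_n^*\le\mathcal I^*-s\delta_0+Cs^2(1+1/\gamma)+o_p(1).
$$

A small fixed $s$ gives the gap in the risk.

For $L\ge1$, let $\mathcal I_L$ be $\mathcal I$ with $\ell$ replaced by $\min\{\ell,L\}$. The law of large numbers gives, uniformly in $\omega$,

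$$
\widehat{\mathcal R}_n(\omega)\ge\mathcal I_L[K^*]-C_0L\{\mathrm d_{\rm pair}(\omega,K^*)+\mathrm d_{\rm edge}(\omega,K^*)\}-o_p(1). \tag{20}
$$

By Assumption 3, $\mathcal I_L[K^*]\uparrow\mathcal I^*$. For a large fixed $L$, the gap in the risk therefore bounds the sum of the two distances away from zero. If $\gamma<\infty$ and $c>0$, then (12) and Lemma 5 bound $\mathrm d_{\rm pair}$ alone away from zero. ∎

**Proof of Corollary 1.** The infimum over all dimensions equals the infimum for $d=n$, where $\gamma=\infty$. If $c\ge c_*$, it tends to $\mathcal I^*$. A fixed step kernel with $\mathcal I[K]<\mathcal I^*+\epsilon/2$ then bounds $d_n(\epsilon)$.

If $0<c<c_*$, it tends to $V(c)$, and Theorem 2 gives $d_n(\epsilon)\le C\Delta/(c^2\epsilon)$ w.h.p. Suppose that $\Delta/d_n(\epsilon)$ is not tight. Then along a subsequence there are deterministic dimensions $d\to\infty$, with $d=o(\Delta)$, for which $d_n(\epsilon)\le d$ with probability bounded away from zero. This contradicts Theorem 1(i), because $V(c)+\epsilon<\mathcal I^*$. ∎

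## F Proofs of the results in Section 3.2

**Proof of Theorem 3.** Average $K$, $m$, $B$ and $q$ over the blocks of $W$. This preserves positive semidefiniteness and (6), and does not increase $\mathcal J_c$. The problem is therefore finite dimensional, and the bounds of Appendix A show that it has a minimizer $(K,m,B)$. Put $w=\sigma(-K-B)$ and $S=\beta\sigma(K)-Ww$. Optimality over the two convex cones gives

$$
\int WwB'\le cg\int m'\ \text{ for all feasible }(m',B'),\ \text{ with equality at }(m,B), \tag{21}
$$

$$
S\succeq0,\qquad\int SK=0. \tag{22}
$$

Let $\Lambda=\log(1/c)$. The constant pair $(\Lambda/2,\Lambda)$ is feasible, with $t=1$. Compare the minimizer with this pair and the zero kernel. Using $\ell(-y)=\log2+y/2+\log\cosh(y/2)$, $\int K\ge0$ and $\ell(\Lambda)\le c$, we get

$$
\beta\int\log\cosh(K/2)+cg\int m\le c+cg\Lambda/2.
$$

Hence $K\to0$ and $\int m\le\Lambda/2+O(1)$.

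Put $u=w/c$ and $h(x)=(\int W(x,y)u(x,y)^2\,dy)^{1/2}$. Taking $m'=1$ and $t'(x,y)=u(x,y)/h(x)$ in (21) gives $\int h\le g/2$. Thus $u$ is bounded, and $B\ge\Lambda-O(1)$ on every block. On the other hand, Cauchy–Schwarz in (3) gives $\int WB\le2\int m\le\Lambda+O(1)$. So $B=\Lambda+O(1)$ and $\int m=\Lambda/2+O(1)$.

Equality in (21) now yields $\int Wu\to g/2$. We also have $\int W(x,y)u(x,y)\,dy\le h(x)$ by Cauchy–Schwarz. Every limit point of $u$ must attain equality here, so it is constant in $y$. By symmetry it is constant, and hence $u\to g/2$.

The equality in (22) reads

$$
\frac\beta2\int K+\frac\beta2\int K\tanh(K/2)=c\int WuK.
$$

Both terms on the left are nonnegative. It follows that $\|K\|_2=O(c)$ and $\int K=O(c^2)$. Let $L$ be a limit point of $K/c$. Then $L\succeq0$, $L$ annihilates constants, and $\frac\beta4\int L^2\le\frac g2\int WL$.

Put $Z=L-(2g/\beta)(W-1)$, which also annihilates constants. Testing $S/c\succeq0$ on mean-zero functions gives $Z\succeq0$. The preceding inequality says that $\int ZL\le0$. Since both kernels are positive semidefinite, their ranges are orthogonal. Therefore $L$ is the positive spectral part of $L-Z=(2g/\beta)(W-1)$. ∎

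**Proof of Theorem 4.** The gradient of $\mathcal I$ at zero is $(1-W)/2\succeq0$. So $K^*=0$ and $\mathcal I^*=2\log2$. Put $y=\log(1+\theta)$, the unique minimizer of $(1+\theta)\ell(y)+\ell(-y)$. Then

$$
\delta_0:=\tfrac12\{(2+\theta)\log2-(1+\theta)\ell(y)-\ell(-y)\}>0.
$$

The optimal risk is nonincreasing in $d$, so in bounding it we may assume $d\le\Delta$.

Fix a prime $p\equiv1\pmod4$ such that $D=p+1$ satisfies $y/\sqrt D<\delta_0/2$. We use the graphs of [17]. For every large prime $q\equiv1\pmod4$ modulo which $p$ is a non-residue, there is a bipartite $D$-regular Cayley graph with $k=q(q^2-1)/2$ vertices on each side. Its biadjacency matrix $H$ has second singular value at most $2\sqrt{D-1}$. By the prime number theorem in arithmetic progressions, we can take $d/4\le k\le d/2$. Call its vertices left and right *colors*.

Split the first block into $k$ classes of equal size, one for each left color, discarding fewer than $k=o(n)$ vertices. A right color is *available* to a vertex $j$ of the second block if $j$ has no neighbor in any of the $D$ adjacent left classes.

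Each right color is available with probability at least $e^{-3D\Delta/k}=\Delta^{-o(1)}$. At least $k/D^2=\Delta^{1-o(1)}$ right colors have pairwise disjoint neighborhoods, and their availabilities are independent. So all but $o_p(n)$ vertices have an available color. Give each such vertex a uniformly chosen available color, and discard the others. The side-preserving automorphisms act transitively on right colors, so the assigned colors are independent and uniform.

Let $J$ be the $k\times k$ matrix of ones and put $\tau=2yk/\sqrt D$. The matrix

$$
\begin{pmatrix}\tau I&y(J-\frac kDH)\\ y(J-\frac kDH)^\top&\tau I\end{pmatrix}
$$

is positive semidefinite, so it is the Gram matrix of $2k$ vectors in $\mathbb R^d$. Give each vertex the vector of its color, and give discarded vertices the zero vector. By (10), pairs involving discarded vertices contribute $o_p(1)$ to the risk.

Between the blocks, all remaining inner products are at most $y$, and they equal $y$ on edges. Within a block they are zero, except on pairs of the same color, where they equal $\tau$. By Chebyshev's inequality there are at most $(1/2+o_p(1))n^2/k$ such ordered pairs. Therefore

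$$
\mathcal R_n^*\le2\log2-\delta_0+y/\sqrt D+o_p(1)\le\mathcal I^*-\delta_0/2+o_p(1).
$$

Inconsistency follows from (20). ∎
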